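# A square-root law for fixed normalization weights in the integral simplex using decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integral simplex using decomposition (ISUD) improves a set partitioning solution along a direction of least normalized cost. Rosat, Elhallaoui, Soumis and Chakour proposed steering it toward integer solutions with unequal normalization weights. We determine how many augmentations this can cost. Suppose that the $n$ columns carry fixed weights, differing by a factor of at most $n^\gamma$, and that each augmentation is a best normalized move to an integer solution. For fixed $\gamma$, the worst-case number of augmentations is $n^{\sqrt{2\gamma}+O(1)}$, where the $O(1)$ term is bounded independently of $\gamma$. The usual analysis gives $n^{\gamma+O(1)}$. For arbitrary fixed weights, the number is at most $n^{O(\sqrt n)}$ and can be $2^{\Omega(\sqrt n)}$. The upper bounds hold for every 0–1 program. The lower bounds hold on totally unimodular set partitioning instances, under every tie-breaking rule. We also prove that it is PSPACE-complete to decide whether given weights, written in binary, lead ISUD to an optimum through integral directions only.

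**Key Words:** 0–1 programming, integral simplex, normalization, steepest edge, worst-case analysis, PSPACE-completeness.

## 1 Introduction

Let $A\in\{0,1\}^{m\times n}$ have no zero column, let $c$ be a cost vector, and let $e$ be the all-ones vector. The set partitioning problem is

$$\min\{c^Tx \mid Ax=e,\ x\in\{0,1\}^n\}. \tag{SPP}$$

Its feasible points are called *solutions*. At a solution $x$, let $\mathcal P$ and $\mathcal Z$ index the ones and the zeros of $x$. ISUD [1] looks for a better solution by solving the *maximum normalized augmentation* problem

$$\min\{c^Td \mid Ad=0,\ w^Td=1,\ d_{\mathcal P}\le 0,\ d_{\mathcal Z}\ge 0\}, \tag{MNA}$$

where $w_{\mathcal P}\le0$ and $w_{\mathcal Z}>0$. A direction $d$ is *integral* if the longest feasible step along it in the linear relaxation ends at a solution. Otherwise it is *fractional*. Logarithms are in base 2 unless another base is shown.

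### 1.1 Normalized augmentation for 0–1 programs

From any solution of SPP, an optimum can be reached through improving adjacent integer vertices of the relaxation [2, 3]. Rosat et al. [4] studied how $w$ determines whether ISUD follows such a path. Their Theorem 10 states that a suitable fixed weight vector exists, and their vector consists of successive powers of a large number. Later work updates the weights to penalize fractional directions [5].

This raises two questions. How many augmentations can unequal weights cost? And can one tell whether a proposed weight vector keeps the directions integral?

The first question is well studied for equal weights. The method is then the maximum-ratio augmentation of Schulz and Weismantel [6], or the 1-norm steepest-edge rule. De Loera, Kafer and Sanità [7] proved that it takes a strongly polynomial number of steps on 0–1 polytopes; see also [8, 9]. Deza and Pokutta [10] recently placed its worst case between $\Omega(n^{3/2})$ and $O(n^2\log n)$.

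The usual argument shows that each step closes a $1/n$ fraction of the optimality gap. If the weights differ by a factor $\kappa$, it guarantees a fraction of about $1/(n\kappa)$ and gives a bound linear in $\kappa$. We know of no earlier bound that is sublinear in $\kappa$, or subexponential for all weights.

On general polytopes, steepest-edge rules can be exponential for every norm [11], and predicting the path of certain pivot rules is NP-hard or PSPACE-complete [12, 13, 14]. These results do not concern 0–1 polytopes, where the standard rules are known to behave much better.

### 1.2 Contributions

Section 2 defines fixed normalizations and their spread $\kappa$, the ratio of the largest weight to the smallest. It also defines steepest sequences, which ISUD follows when it takes a best integral direction at each step.

Section 3 proves that a steepest sequence of any 0–1 program has at most

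$$n^{O(1)}\cdot\min\Big\{\exp\sqrt{2\ln(6n)\ln\kappa},\ (6n)^{\sqrt{8n}}\Big\}$$

steps (Theorem 7). For SPP, essentially the first bound persists when weights may be raised during the run (Proposition 8).

Section 4 gives lower bounds on totally unimodular instances. They match the first bound, including the constant $\sqrt2$, when $\ln\kappa/\ln n$ tends to infinity and is $n^{o(1)}$. They match the second up to a factor $O(\log n)$ in the exponent (Theorem 14). In particular, the strong polynomiality proved in [7] does not survive a rescaling of the variables.

Section 5 shows that recognizing the weight vectors whose existence is asserted in [4] is PSPACE-complete (Theorem 15).

## 2 Steepest sequences: Generic framework

### 2.1 Fixed normalizations

**Definition 1** A *fixed normalization* gives each variable $j$ an entering weight $w_j^+\ge0$ and a leaving weight $w_j^-\ge0$, with $\omega_j=w_j^++w_j^->0$. Its *spread* is $\kappa=\max_j\omega_j/\min_j\omega_j$. The *length* of a move between 0–1 vectors is

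$$\ell(x,y)=\sum_{j:\,x_j=0,\,y_j=1}w_j^+\ +\sum_{j:\,x_j=1,\,y_j=0}w_j^-.$$

For SPP we require $w^+>0$, and MNA uses $w_j=w_j^+$ on $\mathcal Z$ and $w_j=-w_j^-$ on $\mathcal P$. Then $\ell(x,y)=w^T(y-x)$, which is positive for distinct solutions. The normalizations MIMA, MMA and NORM of [4] are fixed. So is that of its Theorem 10, under the convention $w_{\mathcal P}=0$ adopted there.

**Definition 2** Let $X\subseteq\{0,1\}^n$ be such that $\ell(x,y)>0$ for distinct $x,y\in X$. The *slope* of the move from $x$ to $y$ is $c^T(x-y)/\ell(x,y)$. A sequence $x^0,\dots,x^T$ in $X$ is *steepest* if each move $x^k\to x^{k+1}$ has positive slope, maximal among all moves from $x^k$ within $X$. It is a *run* if $x^T$ is optimal.

**Proposition 1** *Suppose that, at every iteration, ISUD follows a direction of least cost among the integral directions feasible for MNA. Then it generates a steepest sequence.*

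**Proof.** These directions are the vectors $(y-x)/\ell(x,y)$, where $y\neq x$ is a solution. The cost of such a vector is minus the slope. □

The hypothesis holds as long as the optimal solutions of MNA are integral, and also when fractional ones are removed by exact branching. Our upper bounds do not cover nonexhaustive branching, or the variant in which improving compatible columns have priority.

If $w^+=w^-$, a steepest edge of $\operatorname{conv}(X)$ in the weighted 1-norm also has maximal slope. Indeed, that norm is linear on the cone generated by the edges at a vertex.

### 2.2 Windows

Step $k$ is the move $x^k\to x^{k+1}$. Write $\ell_k$ for its length, $\lambda_k$ for its slope, and $g_k=\lambda_k\ell_k$ for its gain. A step *flips* the coordinates that it changes. A *window* $[a,b]$ consists of the steps $a,\dots,b$.

**Lemma 2** *If coordinate $j$ is flipped $f_j$ times in the window $[a,b]$ of a steepest sequence, then*

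$$\sum_{k=a}^b\lambda_k\ell_k\le\lambda_a\,\ell(x^a,x^{b+1})=\lambda_a\Big(\sum_{k=a}^b\ell_k-\sum_j\lfloor f_j/2\rfloor\,\omega_j\Big). \tag{1}$$

*In particular, the slopes are nonincreasing.*

**Proof.** The left side is $c^T(x^a-x^{b+1})$, so the inequality follows from the maximality of $\lambda_a$. The flips of a coordinate alternate in direction, which gives the equality. Taking $b=a+1$ gives $\lambda_{a+1}\le\lambda_a$. □

Monotone slopes are classical in minimum-mean cycle canceling [15]. We will use the last term of (1): flipping a coordinate twice forces the slope to drop.

## 3 Upper bounds on the number of augmentations

### 3.1 Phases

Divide a steepest sequence into *phases*. A phase starts at the first step $k$ not yet assigned and contains all subsequent steps of slope greater than $\lambda_k/2$. The next lemma adapts an argument of Goemans on geometrically decreasing subset sums; see [16].

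**Lemma 3** *There are $O(n^2\log^22n)$ phases.*

**Proof.** Suppose that $M$ steps have gains each at most half the preceding one. The $2^M$ subset sums of these gains are distinct. Each equals $c^Tv$ for some $v\in\{-M,\dots,M\}^n$. Hence $2^M\le(2M+1)^n$, and $M=O(n\log2n)$.

Now classify the first steps of the phases according to which of the $2n$ weights is the largest term of their length. Within a class, lengths differ by a factor of at most $n$, and slopes at least halve from one step to the next. Keeping every $\lceil\log2n\rceil$-th step of a class gives gains that at least halve. Each class therefore has $O(n\log^22n)$ members. □

Fix one phase, and rescale $c$ so that its slopes lie in $(1/2,1]$. All windows below are contained in this phase.

**Lemma 4** *Suppose that $j$ is flipped at least twice in $[a,b]$. Let $\ell^*$ be the largest length of a step of the window, and let $\Omega$ be the largest $\omega_i$ of a coordinate flipped in it. Then*

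$$\lambda_a-\lambda_b\ge\frac{\omega_j}{4n\min\{\ell^*,\Omega\}}.$$

**Proof.** Put $S=\sum_{k=a}^b\ell_k$. Since $\lambda_k\ge\lambda_a/2$, (1) gives $S\le2\ell(x^a,x^{b+1})$. Each term of $\ell(x^a,x^{b+1})$ is also a term of some $\ell_k$ in the window, so $S\le2n\min\{\ell^*,\Omega\}$. Inequality (1) also gives $\lambda_bS\le\lambda_a(S-\omega_j)$. Thus $(\lambda_a-\lambda_b)S\ge\omega_j/2$. □

### 3.2 Length of a phase

Order the coordinates so that $\omega_1\ge\dots\ge\omega_n$. Let $N_p-1$ be the number of steps of the phase that flip at least one of the coordinates $1,\dots,p$. In particular, $N_0=1$.

**Definition 3** For $p\le q$, a *$(p,q)$-window* flips none of the coordinates $1,\dots,p$, and flips one of $p+1,\dots,q$ at least twice. Let $D(p,q)$ be the largest number of pairwise disjoint $(p,q)$-windows.

**Lemma 5** *For $p<q$,*

$$D(p,q)\le2n\,\omega_{p+1}/\omega_q\qquad\text{and}\qquad N_q\le(q-p+1)\big(N_p+D(p,q)\big).$$

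**Proof.** By Lemma 4, the slope drops by at least $\omega_q/(4n\omega_{p+1})$ in each $(p,q)$-window. Its total drop in the phase is less than $1/2$. This proves the first inequality.

The steps that flip one of $1,\dots,p$ cut the rest of the phase into $N_p$ possibly empty gaps. Put $r=q-p$. Suppose that $s$ steps of a gap flip one of $p+1,\dots,q$. Any $r+1$ consecutive such steps span a $(p,q)$-window, so the gap contains $\lfloor s/(r+1)\rfloor$ disjoint ones. Since $s\le r+(r+1)\lfloor s/(r+1)\rfloor$, summing over the gaps gives $N_q-N_p\le rN_p+(r+1)D(p,q)$. □

To remove the dependence on $\kappa$, we show that many windows produce many well-separated points $\pi_k=(\ell_k,g_k)$ of the plane.

**Lemma 6** *For $p<q$, there is a set $K$ of at least $D(p,q)/2$ steps such that*

$$\|\pi_k\|_1\le2n\omega_{p+1}\quad(k\in K),\qquad\|\pi_k-\pi_{k'}\|_1\ge\frac{\omega_q}{8n}\quad(k\ne k'\in K).$$

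**Proof.** Take $D(p,q)$ disjoint $(p,q)$-windows, and choose a longest step $k$ in each window $[a,b]$. By Lemma 4, either $\lambda_a-\lambda_k$ or $\lambda_k-\lambda_b$ is at least $\omega_q/(8n\ell_k)$. The same alternative holds for at least half of the windows. Let $K$ consist of their chosen steps. The first bound follows from $g_k\le\ell_k\le n\omega_{p+1}$.

Given two steps of $K$, call $k$ the later one under the first alternative and the earlier one under the second. Call the other step $k'$. Monotonicity of the slopes gives $|\lambda_k-\lambda_{k'}|\ge\omega_q/(8n\ell_k)$. Since $\lambda_{k'}\le1$,

$$\|\pi_k-\pi_{k'}\|_1\ge\big|(g_k-g_{k'})-\lambda_{k'}(\ell_k-\ell_{k'})\big|=|\lambda_k-\lambda_{k'}|\,\ell_k\ge\frac{\omega_q}{8n}.\qquad\square$$

**Theorem 7** *For any $X\subseteq\{0,1\}^n$, any real costs, and any fixed normalization of spread $\kappa$ as in Definition 2, a steepest sequence has*

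$$O(n^2\log^22n)\cdot(6n)^{\,3+\min\{\sqrt{2\log_{6n}\kappa},\ \sqrt{8n}\}}$$

*steps.*

**Proof.** By Lemma 3, it suffices to bound one phase. Put $\beta=6n$ and $p_1=0$. Given $p_i$, let $p_{i+1}$ be the smallest $q>p_i$ with $D(p_i,q)>\beta^i$. Stop if there is none, and let $p_{L+1}$ be the last index defined. Clearly $L\le n$.

*The phase has fewer than $\beta^{L+2}$ steps.* We show by induction that $N_{p_i}\le\beta^i$. Lemma 5 and the minimality of $p_{i+1}$ give $N_{p_{i+1}-1}\le2n\beta^i$. Since $D(q-1,q)\le2n$ for every $q$, a second application gives

$$N_{p_{i+1}}\le2(2n\beta^i+2n)\le\beta^{i+1}.$$

The stopping condition then yields $N_n\le2(n+1)\beta^{L+1}\le\beta^{L+2}$.

*First bound on $L$.* Put $\theta_0=\omega_1$ and $\theta_i=\omega_{p_{i+1}}$, so that $\omega_{p_i+1}\le\theta_{i-1}$. Lemma 5 gives $\beta^i<2n\theta_{i-1}/\theta_i$, that is,

$$\theta_{i-1}/\theta_i>3\beta^{i-1}\qquad(1\le i\le L). \tag{2}$$

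Multiplying these inequalities gives $\kappa\ge\beta^{L(L-1)/2}$. Hence $L\le1+\sqrt{2\log_\beta\kappa}$.

*Second bound on $L$.* Apply Lemma 6 to $(p_i,p_{i+1})$. We obtain a set $K_i$ of at least $\beta^i/2$ steps, whose points have norm at most $2n\theta_{i-1}$ and mutual distances at least $\theta_i/(8n)$.

Let $M=\lfloor L/2\rfloor$. Choose one step from each of $K_2,K_4,\dots,K_{2M}$, and add their points. Different choices give different sums. Indeed, let $i\ge2$ be the first index at which two choices differ. By (2), the later indices, if any, contribute to the difference at most

$$4n(\theta_{i+1}+\theta_{i+3}+\cdots)\le8n\theta_{i+1}<\frac{8n\theta_i}{3\beta^2}<\frac{\theta_i}{8n}.$$

There are thus at least $\prod_{r=1}^M(\beta^{2r}/2)\ge\beta^{M^2}$ sums.

On the other hand, $\pi_k$ is a fixed linear function of the vector in $\{0,1\}^{2n}$ that lists the entering and leaving coordinates of step $k$. There are therefore at most $(M+1)^{2n}\le\beta^{2n}$ sums. Hence $M\le\sqrt{2n}$ and $L\le1+\sqrt{8n}$. □

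### 3.3 Increasing weights

The first bound also applies to penalization schemes that only raise weights.

**Proposition 8** *Consider a sequence of solutions of SPP in which each step has maximal positive slope for its own weights. Suppose that no weight ever decreases, that entering weights are at least $1$, and that all weights are at most $\kappa$. Then the number of steps is*

$$O(n^5\log2n\,\log2n\kappa)\cdot(6n)^{\sqrt{2\log_{6n}(2n\kappa)}}.$$

**Proof.** Charge each flip its weight at the step where it occurs. In a window $[a,b]$, let $F$ be the total charge of the first flips of the coordinates. Under the weights of step $a$, the move from $x^a$ to $x^{b+1}$ has length at most $F$. Hence $\sum_{k=a}^b\lambda_k\ell_k\le\lambda_aF$, and the slopes are again nonincreasing.

If a flip other than a first flip has charge $\omega$, then $F\le\sum_{k=a}^b\ell_k-\omega$. Also $F\le n\ell^*$. Within a rescaled phase, the proof of Lemma 4 therefore gives $\lambda_a-\lambda_b\ge\omega/(4n\ell^*)$.

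Let $N(\theta)-1$ count the steps of the phase whose length is at least $\theta$. A step of length at least $\theta'$ has a flip of charge at least $\theta'/n$. Among $n+1$ such steps, two have this flip in the same coordinate. The counting in Lemma 5 gives, for $\theta'<\theta$,

$$N(\theta')\le(n+1)\big(N(\theta)+2n^2\theta/\theta'\big).$$

Put $\beta=6n$, $\theta_0=2n\kappa$ and $\theta_i=\theta_{i-1}/\beta^i$. Then $N(\theta_0)=1$, and induction gives $N(\theta_i)\le6n^3\beta^i$. All lengths lie in $[1,n\kappa]$, and $\theta_i\le1$ for $i=\lceil\sqrt{2\log_\beta(2n\kappa)}\rceil$. This bounds the length of a phase.

Finally, classify the first steps of the phases by $\lfloor\log\ell_k\rfloor$. Keeping every second step of a class gives gains that at least halve. As in Lemma 3, there are $O(n\log2n\,\log2n\kappa)$ phases. □

## 4 Long sequences on totally unimodular instances

The decreasing slope will serve as time. A heavily weighted variable changes only when the incentive to change it reaches the current slope, like a relay with hysteresis. We wire such variables into a clock.

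Two ingredients are known. The formulation is Rhys's selection problem [17], and the simulation of monotone gates by rapidly decreasing coefficients is in the spirit of Goldschlager, Shaw and Staples [18].

### 4.1 From networks to set partitioning

**Definition 4** A *network* consists of a positive integer $\Lambda$ and $\nu$ nodes arranged in consecutive layers. Each node $u$ has a *tolerance* $\eta_u\in(0,\Lambda/4]$, which depends only on its layer, and a *field*

$$f_u(z)=a_u+\sum_va_{uv}z_v\qquad(z\in\{0,1\}^\nu).$$

The coefficients are integers, $0\le a_{uv}\le4\Lambda$, and $a_{uv}=0$ unless $v$ is in an earlier layer than $u$. If $a_{uv}>0$, then $(v,u)$ is an *arc*. Every node must lie on an arc.

Define weights backward through the layers by

$$W_u=\frac{7\nu\Lambda}{\eta_u}\,W'_u, \tag{3}$$

where $W'_u$ is the weight of the next layer, or $1$ for the last layer. These weights will be integers in our networks.

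The associated SPP instance has *main* variables $\bar z_u$ for each node, $y_\epsilon$ for each arc $\epsilon$, and $s_{\epsilon,u}$ for each endpoint $u$ of $\epsilon$. Its *arc rows* are

$$y_\epsilon+\bar z_u+s_{\epsilon,u}=1.$$

Each main variable also has a *partner* and a *private row*, which states that the two sum to $1$. The partner of $\bar z_u$ is $z_u$. A solution is thus a choice of $z$ together with values $y_{(v,u)}\le z_uz_v$.

The variable $z_u$ costs $-W_ua_u$, the variable $y_{(v,u)}$ costs $-W_ua_{uv}$, and all others cost $0$. Adding a multiple of the sum of the rows makes the costs nonnegative without changing any slope. The entering weight is $W_u$ for $z_u$ and $\bar z_u$, and $1$ for every other variable. Leaving weights are $0$.

The length of a move is then a weighted Hamming distance on the pairs of partners. Splitting each weight equally between entering and leaving gives the same lengths, so our bounds also hold for a weighted 1-norm.

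Recall from [4] that a column outside a solution is *compatible* if it is a sum of columns of that solution.

**Lemma 9** *The constraint matrix is totally unimodular, and no solution has a compatible column.*

**Proof.** On the columns $y$ and $\bar z$, the arc rows form the incidence matrix of a bipartite graph. The rest of the matrix is obtained by appending unit columns and unit rows, which preserves total unimodularity.

A main column outside a solution contains an arc row. That row is covered by another main column, whose private row the first column misses. A partner column outside a solution contains only a private row, and the main column covering that row also contains an arc row. Neither kind of column is compatible. □

Every extreme solution of MNA is therefore integral. ISUD generates a run, whether or not compatible columns have priority.

Let $\lambda(x)$ be the largest slope available at $x$, or $0$ if $x$ is optimal.

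**Lemma 10** *Let $x$ be a solution with node values $z$, let $u$ be a node, and let $0\le\mu\le\Lambda$.*

*(a) If $\lambda(x)\le\mu$, then $(1-2z_u)f_u(z)\le\mu+\eta_u$.*

*(b) If $x$ is reached by a steepest step of slope at least $\mu$ that flips $z_u$, then $(2z_u-1)f_u(z)\ge\mu-\eta_u$.*

**Proof.** Obtain $x'$ from $x$ by flipping $z_u$ and setting $y_\epsilon$, for each arc at $u$, to the new product of its endpoints. Adjust slacks and partners accordingly. Put $\sigma=1-2z_u$.

The old value of each $y_\epsilon$ is at most the old product. Hence $z_u$ and the arcs entering $u$ change the cost by at most $-\sigma W_uf_u(z)$. Each arc leaving $u$ changes it by at most $4\Lambda W'_u$. Thus

$$c^T(x'-x)\le-\sigma W_uf_u(z)+4\nu\Lambda W'_u. \tag{4}$$

Besides the pair $(z_u,\bar z_u)$, at most $3\nu$ pairs change, all of weight $1$.

In case (a), $c^T(x-x')\le\mu(W_u+3\nu)$. With (4) and (3), this gives

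$$\sigma W_uf_u(z)\le\mu W_u+7\nu\Lambda W_u'=(\mu+\eta_u)W_u.$$

In case (b), let the step start at $x^-$ and have slope $\lambda$. Since $x'$ undoes the flip of $z_u$,

$$c^T(x^--x')\le\lambda\ell(x^-,x')\le\lambda\big(\ell(x^-,x)-W_u+3\nu\big).$$

Subtracting $c^T(x^--x)=\lambda\ell(x^-,x)$ gives $c^T(x'-x)\ge\lambda(W_u-3\nu)\ge\mu W_u-3\nu\Lambda$. Now (4) and (3) give $-\sigma f_u(z)\ge\mu-\eta_u$. □

From here on we identify a node with its value $z_u$. A *gate* with input set $I$ and integer threshold $\theta$ is a node of tolerance $\Lambda/4$ and field

$$4\Lambda\Big(\sum_{v\in I}z_v-\theta\Big)+2\Lambda.$$

Its *correct value* is $1$ if $\sum_{v\in I}z_v\ge\theta$, and $0$ otherwise. Conjunctions and disjunctions are special cases.

### 4.2 A clock

Let $B\ge2$ be a power of two and let $L\ge1$. Put $\delta_h=(9B)^{L-h}$ for $0\le h\le L$, and $\Lambda=2\delta_0$. The clock has levels $h=1,\dots,L$. Each level consists of a layer of timers followed by a layer of gates.

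The *timers* of level $h$ are $u^r_{h,i}$, for $0\le i<B$ and $r\in\{1,3,6,8\}$. Their tolerance is $\delta_h/2$. Types $1$ and $8$ are *rising*, with rest value $0$. Types $3$ and $6$ are *falling*, with rest value $1$. A timer that is not at rest has *fired*.

For $I\subseteq\{0,\dots,B-1\}$, let $G_h[I]$ denote the gate testing

$$\sum_{i\in I}(u^1_{h,i}+u^6_{h,i})\ge|I|+1.$$

Level $h$ contains the following gates:

- $P_h=G_h[\{0,\dots,B-1\}]$;
- for $0\le j<\log B$, the gates $U_{h,j}=G_h[I_j]$ and $\bar U_{h,j}=G_h[\bar I_j]$, where $I_j$ is the set of indices whose $j$-th binary digit is $1$, and $\bar I_j$ is its complement;
- the gate $Q_h$ testing $\sum_i(u^3_{h,i}+u^8_{h,i})\ge B$.

Set $P_0=1$ and $Q_0=0$. The field of $u^r_{h,i}$ is

$$4\Lambda(P_{h-1}-1)+\Lambda-\alpha\quad\text{(rising)},\qquad4\Lambda Q_{h-1}-\Lambda+\alpha\quad\text{(falling)},$$

where its *alarm* is

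$$\alpha=\sum_{g=1}^{h-1}(9m_g+4)\delta_g+(9i+r)\delta_h.$$

Here $m_g=\sum_j2^j(1-\bar U_{g,j})$ for a rising timer, and $m_g=\sum_j2^jU_{g,j}$ for a falling timer. These two choices make all arc coefficients nonnegative and at most $4\Lambda$. Since $0\le m_g<B$, we always have $\delta_h\le\alpha\le\delta_0$.

A rising timer is *armed* if $P_{h-1}=1$, and a falling timer is armed if $Q_{h-1}=0$. For an armed timer, the field directed away from rest is $\Lambda-\alpha\ge\Lambda/2$.

We allow further layers after the clock. In a *standard start* $x^0$, the timers are at rest, the gates are correct, and each $y_\epsilon$ equals the product of its endpoints. Every further node must also satisfy $(1-2z_u)f_u(z)\le0$.

Fix any run from a standard start. For $0\le t\le\delta_0$, let $x(t)$ be its first iterate with $\lambda(x)\le\Lambda-t$. The words *during $[t,t']$* refer to the iterates from $x(t)$ to $x(t')$ and the steps between them. These steps have slopes in $(\Lambda-t',\Lambda-t]$.

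**Lemma 11** *We have $x(0)=x^0$. At every iterate, a node of field at least $2\Lambda$ equals $1$, and a node of field at most $-2\Lambda$ equals $0$. In particular, the gates are correct. Moreover, a timer of level $h$ obeys the following rules.*

- *(T1) If it is not armed, it is at rest.*
- *(T2) A step after which it is armed does not return it to rest.*
- *(T3) A step during $[0,t]$, after which it is armed with $\alpha\ge t+\delta_h$, does not fire it.*
- *(T4) If it is armed at $x(t)$ with $\alpha\le t-\delta_h$, it has fired at $x(t)$.*

**Proof.** Suppose that the first step has slope at least $\Lambda$. It flips some node, because no $y_\epsilon$ can be raised otherwise. Take a flipped node $u$ in the earliest possible layer. Its field is unchanged by the step, so Lemma 10(b) gives $(1-2z_u)f_u(z)\ge\Lambda-\eta_u$ at $x^0$.

For a timer of level $1$, however, the left side is $\Lambda-\alpha<\Lambda-\eta_u$. For every other node it is nonpositive; for the other timers this is because $P_h=0$ and $Q_h=1$ at $x^0$ for all $h\ge1$. This contradiction shows that all slopes are less than $\Lambda$.

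Lemma 10(a) with $\mu=\Lambda$ now gives the assertion on large fields, and hence (T1). Rules (T2) and (T3) follow from Lemma 10(b) with $\mu=0$ and $\mu=\Lambda-t$, respectively. Rule (T4) follows from Lemma 10(a) with $\mu=\Lambda-t$. □

A *prefix* of length $h$ is a tuple $\iota=(i_1,\dots,i_h)\in\{0,\dots,B-1\}^h$. Define

$$S(\iota)=\sum_{g=1}^h(9i_g+4)\delta_g,\qquad J(\iota)=[S(\iota),\,S(\iota)+\delta_h].$$

For the empty prefix, $J=[0,\delta_0]$. Level $g$ *displays* $i$ if $P_g=1$, the $U_{g,j}$ are the binary digits of $i$, and the $\bar U_{g,j}$ are their complements.

**Lemma 12** *Let $1\le h\le L$, let $\iota$ have length $h-1$, and let $0\le i<B$. Put $\tau_r=S(\iota)+(9i+r)\delta_h$ for $0\le r\le9$.*

*(i) At $x(S(\iota))$, the timers of level $h$ are at rest. During $J(\iota)$ they are armed, and each level $g<h$ displays $i_g$.*

*(ii) During $J(\iota)$, the timer $u^r_{h,i}$ flips exactly once, namely during $[\tau_{r-1},\tau_{r+1}]$.*

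*(iii) During $[\tau_0,\tau_9]$, level $h$ displays $i$ from the firing of $u^1_{h,i}$ until that of $u^6_{h,i}$. At the other iterates of this interval, its gates $G_h[I]$ are all $0$. In the same interval, $Q_h=0$ exactly from the firing of $u^3_{h,i}$ until that of $u^8_{h,i}$.*

*(iv) If $h<L$, the timers of level $h+1$ are at rest during $[\tau_0,\tau_4]$.*

**Proof.** We use induction on $h$. Statement (i) is immediate for $h=1$.

Assume (i). The alarm of $u^r_{h,i}$ equals $\tau_r$ throughout $J(\iota)$, so (ii) follows from (T2)–(T4). The intervals in (ii) have disjoint interiors. The timers therefore fire in distinct steps, in the order of $9i+r$.

During $[\tau_0,\tau_9]$, the four timers of any index $i'\ne i$ are either all at rest or all fired. Such an index contributes exactly $1$ to each of the sums $u^1+u^6$ and $u^3+u^8$. For index $i$, the first sum is $2$ between the firings of types $1$ and $6$, and $1$ otherwise. The second is $0$ between the firings of types $3$ and $8$, and $1$ otherwise. This proves (iii).

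Let $h<L$. At $x(\tau_0)$ we have $P_h=0$ and $Q_h=1$, so level $h+1$ is at rest by (T1). During $[\tau_0,\tau_4]$, whenever one of its timers is armed, level $h$ displays $i$. The alarm of that timer is then at least $\tau_4+\delta_{h+1}$. Rules (T1) and (T3) give (iv).

Finally, $J(\iota,i)=[\tau_4,\tau_5]\subseteq J(\iota)$. During this interval, types $1$ and $3$ of index $i$ have fired, and types $6$ and $8$ have not. Together with (iii) and (iv), this proves (i) for the prefix $(\iota,i)$. □

**Theorem 13** *For every power of two $B\ge2$ and every $L\ge1$, there is a totally unimodular SPP instance with at most $80BL^2\log B$ columns and a fixed normalization of spread at most*

$$(224BL)^{2L}(9B)^{L(L+1)/2},$$

*such that every run from a certain solution has at least $4B^L$ augmentations.*

**Proof.** Use the clock with a standard start. At level $L$, Lemma 12(ii) gives $4B^L$ firings in time intervals with disjoint interiors. They occur in distinct steps.

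The clock has $\nu=L(4B+2\log B+2)\le8BL$ nodes. At most $4BL^2\log B$ arcs enter timers, and at most $6BL\log B$ enter gates. Each node gives two columns and each arc gives six, which proves the size bound.

The factor in (3) is $28\nu$ for a layer of gates, and $28\nu(9B)^h$ for the timers of level $h$. The spread is the product of these factors. □

### 4.3 Worst-case number of augmentations

Let $T(n,\kappa)$ be the largest number of steps of a steepest sequence, over all SPP instances with at most $n$ columns and all fixed normalizations of spread at most $\kappa$. Write $T(n,\infty)$ when the spread is unrestricted.

**Theorem 14** *(i) If $\gamma\ge8$ and $n\ge900\gamma\log n>0$, then*

$$\Big(\frac{n}{900\gamma\log n}\Big)^{\sqrt{2\gamma}-4}\le T(n,n^\gamma)\le O(n^2\log^2n)\,(6n)^{\sqrt{2\gamma}+3}.$$

*(ii) $2^{\Omega(\sqrt n)}\le T(n,\infty)\le n^{O(\sqrt n)}$.*

*Both lower bounds hold on totally unimodular instances, for every tie-breaking rule.*

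**Proof.** The upper bounds follow from Theorem 7.

For (i), take $L=\lfloor\sqrt{2\gamma}\rfloor-3$, and let $B$ be the largest power of two not exceeding $n/(224L^2\log n)$. Since $L^2\le2\gamma$, we have $B\ge2$ and $B\ge n/(900\gamma\log n)$. The instance of Theorem 13 has at most $n$ columns. Both $224BL$ and $9B$ are at most $n$, so its spread is at most

$$n^{L(L+5)/2}\le n^{(L+3)^2/2}\le n^\gamma.$$

It requires at least $B^L$ steps, and $L\ge\sqrt{2\gamma}-4$.

For (ii), take $B=2$ and $L=\lfloor\sqrt{n/160}\rfloor$. □

For fixed $\gamma$, the exponent of $n$ thus lies between $\sqrt{2\gamma}-4$ and $\sqrt{2\gamma}+5$, up to $o(1)$. If $\gamma\to\infty$ and $\gamma=n^{o(1)}$, then, with $\kappa=n^\gamma$,

$$\ln T(n,\kappa)\sim\sqrt{2\ln n\,\ln\kappa}.$$

The same formula holds up to constant factors when $\gamma\to\infty$ and $\gamma\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$. The weights and costs used in (ii) have $O(n)$ bits each.

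## 5 Recognizing the normalizations that preserve integrality

Start at a solution $x^0$ and repeatedly follow an optimal extreme point of MNA. Call this process *successful* if it reaches an optimal solution of SPP without first meeting a fractional direction. This is the property in Theorem 10 of [4].

**Theorem 15** *Given an SPP instance, a solution $x^0$, and a fixed normalization with integer weights written in binary, it is PSPACE-complete to decide whether the process is successful. This holds whether success is required for some tie-breaking or for all.*

**Proof.** Extreme points of MNA have polynomial encoding length, and optimality for SPP can be tested in polynomial space. The process can therefore be simulated nondeterministically in polynomial space. Savitch's theorem [19] puts both versions in PSPACE.

For hardness, take a quantified Boolean formula $\Phi$ with variables $\xi_1,\dots,\xi_L$, quantified in this order, whose matrix is in conjunctive normal form. Deciding its truth is PSPACE-complete [20]. We let the clock drive the usual depth-first evaluation of $\Phi$.

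*The network.* Use the clock with $B=2$. Put $X_{h,1}=U_{h,0}$ and $X_{h,0}=\bar U_{h,0}$; these represent the literals $\xi_h$ and $\neg\xi_h$. Append a disjunction for each clause, followed by their conjunction $F_{L+1}$. Then, for $h=L,\dots,1$, append three layers:

- the gates $Y_{h,i}=X_{h,i}\wedge F_{h+1}$, for $i=0,1$;
- the *latches* $R_{h,i}$, of tolerance $\Lambda/4$ and field $4\Lambda(P_{h-1}-1)+2\Lambda Y_{h,i}$;
- the gate $F_h$, equal to $R_{h,0}\vee R_{h,1}$ if $\xi_h$ is existential, and to $R_{h,0}\wedge R_{h,1}$ if it is universal.

Finish with the gate $O=F_1\wedge P_1$. Setting all new nodes to $0$ gives a standard start. The instance has polynomial encoding length by (3). Fix any run.

By Lemma 11, $R_{h,i}=0$ if $P_{h-1}=0$, and $R_{h,i}=1$ if $P_{h-1}=Y_{h,i}=1$. In the remaining case its field is $0$. During $[0,\delta_0]$, a step ending in that case leaves the latch unchanged, by Lemma 10(b) with $\mu=\Lambda/2$.

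*Periods.* The *period* of the empty prefix consists of the iterates during $[0,\delta_0]$. The period of a prefix $(\iota,i)$ of length $h$ consists of the iterates during $J(\iota)$ at which $u^1_{h,i}$ has fired and $u^6_{h,i}$ has not.

By Lemma 12, this period contains the iterates during $J(\iota,i)$ and lies in the period of $\iota$. Throughout it, the first $h$ levels display $(\iota,i)$. At the iterate just before it, $P_h=0$.

We claim that, during $[0,\delta_0]$, the gates $P_h,X_{h,0},X_{h,1}$ vanish outside the periods of prefixes of length $h$. For $h=1$, this is Lemma 12(iii). Let $h>1$ and use induction.

Outside the periods of length $h-1$, we have $P_{h-1}=0$. The rising timers of level $h$ are then at rest, so the three gates vanish. Now consider the period of a prefix $\iota$ of length $h-1$. Before $J(\iota)$, the timers of level $h$ are at rest by Lemma 12(iv). During $J(\iota)$, Lemma 12(iii) applies. After $J(\iota)$, the timers remain armed until the period ends, so they all remain fired by (T2). The three gates vanish when the timers are all at rest or all fired. This proves the claim.

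*Evaluation.* Let $\Phi_\iota$ be $\Phi$ with its first variables fixed to $\iota$. We prove by downward induction on the length $h$ of $\iota$ that

$$F_{h+1}=1\text{ at some iterate of the period of }\iota\iff\Phi_\iota\text{ is true}. \tag{5}$$

For $h=L$, the literal gates display $\iota$, so (5) holds.

Let $\iota$ have length $h-1$. The latches $R_{h,i}$ are $0$ just before its period, or at $x^0$ if $h=1$. Within the period, $P_{h-1}=1$. Hence $R_{h,i}$ becomes $1$ at the first iterate with $Y_{h,i}=1$, and then stays $1$ until the period ends.

Within this period, $X_{h,i}=1$ exactly in the period of $(\iota,i)$. By induction, $R_{h,i}$ becomes $1$ if and only if $\Phi_{(\iota,i)}$ is true. The definition of $F_h$ now gives (5) for $\iota$.

If $\Phi$ is true, $F_1$ first becomes $1$ at an iterate where some $Y_{1,i}=1$. At that iterate $P_1=1$, so $O=1$. If $\Phi$ is false, $O=0$ during $[0,\delta_0]$. Afterward, the timers of level $1$ remain fired by (T2), so $P_1=0$ and $O=0$. Thus $O$ ever equals $1$ if and only if $\Phi$ is true.

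*Making the output fractional.* Add three rows to the SPP instance, all covered by $\bar z_O$. Add three columns, one for each pair of these rows, with cost $0$ (before the shift that makes costs nonnegative) and entering weight $2$. Lower the entering weight of $z_O$ by $3$.

In the new relaxation, each new variable equals $z_O/2$. The two relaxations are therefore affinely isomorphic, and a vertex of the new one is integer exactly when $z_O=0$. At every solution with $z_O=0$, corresponding directions have the same cost and the same normalization. The process consequently follows a run of the old instance until that run first raises $O$.

If $\Phi$ is false, this never happens, and the process ends at an integer optimum of the relaxation.

If $\Phi$ is true, the process meets a fractional direction. In the old instance, that step ends with $P_1=1$, so some timer $u^6_{1,i}$ has not yet fired. By (4) and (3), flipping this timer lowers the cost of the current solution while keeping $z_O=0$. The fractional direction therefore appears before an optimum of SPP is reached.

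Under every tie-breaking rule, the process is successful if and only if $\Phi$ is false. PSPACE is closed under complement, which completes the proof. □

Without its last modification, the construction shows that deciding whether a given column ever enters is PSPACE-hard even on totally unimodular instances.

## 6 Conclusions

Unequal fixed weights cost much less than the usual analysis suggests. A spread of $n^\gamma$ adds about $\sqrt{2\gamma}$ to the worst-case exponent, and no fixed weights can force more than $n^{O(\sqrt n)}$ steepest augmentations. They can nevertheless force $2^{\Omega(\sqrt n)}$ augmentations on instances where every direction is integral. Unless P = PSPACE, there is also no polynomial-time test of whether arbitrary given weights preserve integrality.

The weights in our lower bounds are adversarial, and we make no claim about the typical behavior of the normalizations used in practice. Three questions remain open here: the factor $\log n$ in the exponent of Theorem 14(ii), the worst case on assignment problems, and the effect of weights that both rise and fall, such as the incompatibility degrees of [4].
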